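\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Optimal Control of Unknown Nonlinear Systems by Gradient Descent, One Input at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when gradient descent on a deterministic feedback policy finds a globally optimal controller although the action-value function is nonconvex in the input. We first consider systems in which a change of input can be traded for a change of state, such as Koopman-type models with an invertible drift and a constant input matrix. The policy is tabulated on a fine grid, and a Dirichlet penalty of weight $\lambda$ is added to the discounted cost. The outcome depends sharply on the number of inputs. With one input, every stationary point is within $O(\lambda^{1/4})$ of the optimal cost over all controllers, and projected gradient descent attains accuracy $\varepsilon$ from any initialization in polynomially many iterations. With two inputs, local minima with a fixed optimality gap can survive for arbitrarily small $\lambda$. Deciding the inputs one at a time removes this obstruction for every smooth plant on a torus, including plants that are not affine in the input and costs that are not convex in it. The required gradients can be computed from a learned one-step model and a critic.
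\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olicy} gradient methods tune a feedback controller by following the gradient of its cost. For continuous inputs, deterministic actor--critic methods \cite{silver,ddpg} move the input used at each state down the slope of an action-value function $Q(x,u)$. Hao, Heredia, and Mou \cite{hao} obtain this slope for an unknown nonlinear system by combining a critic with a one-step deep Koopman predictor whose input matrix is constant. Their goal is the optimal closed-loop controller. Their analysis, like that of \cite{xiong}, bounds the norm of a gradient, and they assert global optimality only under convexity. This gap matters because $Q(x,\cdot)$ inherits the nonconvexity of the value function, and actors do become trapped in its local minima \cite{jain}. With nonlinear policy classes, spurious minima occur even for linear-quadratic problems \cite{chen}.

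Existing global guarantees mostly exclude this nonconvexity. They cover the linear quadratic regulator \cite{fazel}, its small perturbations \cite{han}, and finite action sets \cite{agarwal}. The general theory in \cite{bhandari} assumes that the one-step problem has no suboptimal stationary points. The result for controlled diffusions in \cite{zhou} assumes a strongly concave Hamiltonian and gives a counterexample without it. Another route is to optimize a whole distribution of inputs at every state, with entropy regularization. Fisher--Rao flows \cite{kerimkulov} then use the values of $Q(x,\cdot)$ on the entire input space. Wasserstein flows \cite{zhu,siska} use only its slopes, but they cross barriers by diffusion, and the general rate in \cite{zhu} is exponentially small in the inverse temperature.

Our starting point is the constant input matrix in \cite{hao}. If $x^+=F(x)+bu$ with $F$ invertible, then every successor that is attractive from one state is already being visited from some other state. A smoothness penalty, of the kind used in practice to suppress chattering \cite{caps}, can carry this information between states. We determine for which numbers of inputs this mechanism is guaranteed to work. The contributions are the following.
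\begin{itemize}
\item For one input, we bound the optimality gap by the size of the gradient plus a term that vanishes with the penalty weight on fine grids (Theorem~\ref{thm1}). The function $Q(x,\cdot)$ may have any number of local minima. The last iterate of projected gradient descent is $\varepsilon$-optimal after a number of steps polynomial in $1/\varepsilon$, the state dimension, and the regularity constants (Theorem~\ref{thm2}).
\item For two inputs, we prove that the corresponding statement is false, already for a fully actuated integrator (Theorem~\ref{thm3}).
\item For an arbitrary smooth plant with any number of inputs, we recover both guarantees by letting the controller adjust one actuator at a time (Theorem~\ref{thm4}).
\end{itemize}

Several tools are borrowed. Compactly supported subsolutions, and the practice of sliding them, come from reaction--diffusion theory \cite{aronson,clement,berestycki}. Diffusion alone does not select global minima, since inhomogeneous bistable equations can have many stable states \cite{angenent}. Here the selection comes from a twist inequality, which is related to those of Aubry--Mather theory \cite{bangert} and monotone comparative statics \cite{topkis}. The counterexample adapts paired calibrations \cite{lawlor} and the interfacial energy bound of \cite{modica}. Sequential choice of input components is a known device for reducing the cost of dynamic programming \cite{bertsekas,metz}. To our knowledge, its effect on stationary points has not been identified in the literature.

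Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} presents the method and its analysis. Section~\ref{sec:impl} treats general plants and gives examples. Section~\ref{sec:conc} concludes. The lemmas and theorems are proved in the Appendix.

\textbf{\emph{Notations.}} We write $\T^n=\R^n/\Z^n$, $|\cdot|$ for the Euclidean or Frobenius norm, and $e_l$ for the coordinate vectors. Integrals without limits are over the state space, with respect to Lebesgue measure. The map $\Pi$ clips each coordinate to $[-1,1]$.

\section{The Problem}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:dyn}
x(t+1)=f(x(t),u(t))+w(t),\qquad x(0)\sim\rho,
\end{equation}
with $x(t)\in\cX=\T^n$ and $u(t)\in\cU=[-1,1]^m$. The map $f$ is unknown, and the $w(t)$ are independent with a known density $p$. A controller has cost
\[
\E\sum_{t\ge0}\gamma^tc(x(t),u(t)),\qquad 0<\gamma<1,
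\]
and $J^*$ is the infimum of this cost over all causal controllers.

For use in Section~\ref{sec:impl}, we also allow $\cX$ to be a finite disjoint union of copies of $\T^n$, each with its own noise density. For points $x,y$ in different copies we set $\dist(x,y)=\sqrt n$ and $p(x-y)=0$.

We assume that $f$ and $p$ are $C^2$, that $c$ and the density $\rho$ are Lipschitz, and that $\partial_uc$ is $C^1$. A constant $L\ge2$ bounds these derivatives and Lipschitz constants, as well as $|c|$, $p$, $\rho$, $1/\rho$, and $1/(1-\gamma)$. In particular, $\cX$ has volume at most $L$. Unless stated otherwise, $C,C_0,C_1$ denote positive constants bounded by a fixed power of $nL$, and $C$ may change from line to line.

Partition $\cX$ into cubes $\cX_i$ of side $h$ with centers $x_i$, where $1/h\ge3$ is an integer. The policy is
\[
\mu(x,\theta)=\theta_i\in\cU\qquad\text{for }x\in\cX_i,
\]
and its cost is $J(\theta)$. The \textbf{problem of interest} is whether local gradient steps, started from an arbitrary $\theta$, can make $J(\theta)-J^*$ small when $c$ and the value function are nonconvex.

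\begin{remark}
Some noise is needed for the gradient to be well defined in general, since the cost of a noise-free system can be a fractal function of the policy parameters \cite{fractal}. Noise-free plants, which are the subject of \cite{hao}, are covered by Theorem~\ref{thm4}. There $w$ is a small dither chosen by the designer.
\end{remark}

\section{Main Results}\label{sec:main}
We explain the mechanism, describe the algorithm, and then state the guarantees.

\subsection{Challenges and Key Ideas}
Without a penalty, each $\theta_i$ descends its own function $Q(x_i,\cdot)$ and stops in the nearest well. A weak penalty cannot lift a whole region of states over a barrier. It can only move the interface between regions that use different wells. We therefore need the best well to be in use somewhere, and we need its interface to be able to travel to the state of interest.

Both needs are met by one identity. Let $f=F(x)+bu$, and define $y_s$ by $F(y_s)=F(x)+sb$. Then $f(y_s,u-s)=f(x,u)$. Let $a$ be the best input at $x$. At $s=2$, every policy satisfies $\mu(y_s)\ge a-s$, simply because inputs are at least $-1$. Strong convexity of the input cost makes it profitable to extend this inequality to smaller $s$, until $s$ is close to zero. The same argument from $s=-2$ gives a matching upper bound. The interface moves at a polynomial speed, so no rare barrier crossing has to occur.

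With two inputs, a policy can pass between two wells by going around a deeper one. It then meets the deep well only near isolated states where interfaces cross. Enlarging such a region gains in proportion to its area and costs in proportion to its perimeter. A small region therefore need not grow.

\subsection{The Proposed Framework}
For $0<\lambda\le1$, we minimize $\cL=J+\cR$, where
\begin{equation}\label{eq:pen}
\cR(\theta)=\frac\lambda2\,h^n\sum_{\{i,j\}:\,i\sim j}\frac{|\theta_i-\theta_j|^2}{h^2}
\end{equation}
and $i\sim j$ means that the cubes share a face. Gradients are taken in the inner product $\langle\theta,\theta'\rangle=h^n\sum_i\theta_i\cdot\theta_i'$, whose norm is $\|\cdot\|$. Thus $\nabla\cR(\theta)=-\kappa\Delta\theta$, where
\[
\kappa=\lambda/h^2,\qquad(\Delta\theta)_i=\sum_{j\sim i}(\theta_j-\theta_i).
\]

\textbf{One-step model.} The method uses measurable estimates $\hat f$ of $f$ and $\hat b$ of $\partial_uf$. The deep Koopman predictor of \cite{hao} corresponds to $\hat f=\hat C(\hat Ag(x)+\hat Bu)$ and $\hat b=\hat C\hat B$. We say that the model has error $\epsilon_f$ if $\dist(\hat f,f)\le\epsilon_f$ and $|\hat b-\partial_uf|\le\epsilon_f$ everywhere.

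\textbf{Critic.} Define $Q^\theta$, $V^\theta$, and the discounted state density $d^\theta$ by
\begin{align}
Q^\theta(x,u)&=c(x,u)+\gamma V^\theta(f(x,u)),\label{eq:Q}\\
V^\theta(y)&=\int p(x-y)\,Q^\theta(x,\mu(x,\theta))\,dx,\label{eq:V}\\
d^\theta(x)&=\rho(x)+\gamma\!\int\! p\big(x-f(y,\mu(y,\theta))\big)d^\theta(y)\,dy.\label{eq:d}
\end{align}
These are linear fixed-point equations with contraction factor $\gamma$, and they involve only one-step predictions.

\textbf{Actor.} The deterministic policy gradient \cite{silver} is
\begin{equation}\label{eq:G}
G_i(\theta)=h^{-n}\int_{\cX_i}d^\theta(x)\,\partial_uQ^\theta(x,\theta_i)\,dx,
\end{equation}
where $\partial_uQ^\theta=\partial_uc+\gamma(\partial_uf)^\top\nabla V^\theta(f)$. Given an estimate $\hat G^k$ of $G(\theta^k)$, the update is
\begin{equation}\label{eq:gd}
\theta^{k+1}=\Pi\big(\theta^k-\alpha(\hat G^k-\kappa\Delta\theta^k)\big).
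\end{equation}
Algorithm~\ref{alg} collects these steps. At each state, the actor uses the slope of the critic at the current input only.

\begin{algorithm}[t]
\textbf{Input:} a model $(\hat f,\hat b)$, any $\theta^0$, and $\lambda,h,\alpha,K$.\\
\For{$k=0,1,\dots,K-1$}{
Solve \eqref{eq:Q}--\eqref{eq:d} at $\theta^k$ with $\hat f$ in place of $f$.\\
Form $\hat G^k$ from \eqref{eq:G} with $\hat b$ in place of $\partial_uf$.\\
Compute $\theta^{k+1}$ from \eqref{eq:gd}.}
\caption{Penalized deterministic policy gradient}\label{alg}
\end{algorithm}

\subsection{Analysis}
The structural hypothesis is that a change of input can be traded for a change of state.

\begin{assumption}\label{asp}
There is a $C^1$ field $v:\cX\to\R^{n\times m}$, bounded together with its derivative by $L$, such that
\[
\partial_uf=(\partial_xf)\,v,\qquad\partial_{uu}c-(\partial_{ux}c)\,v\succeq I/L .
\]
\end{assumption}

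For example, let $f=F(x)+Bu$ with $F$ a $C^2$ diffeomorphism, and let $c=q(x)+r(u)+\ell(f(x,u))$ with $r$ strongly convex. Assumption~\ref{asp} holds with $v=(\partial_xF)^{-1}B$, however nonlinear $F$, $q$, and $\ell$ are. For $m=1$, write $\Psi_s$ for the flow of $v$. The first condition then holds for every system $f(x,u)=H(\Psi_u(x))$, with no invertibility required of $H$.

Until Theorem~\ref{thm3}, we take $m=1$ and impose Assumption~\ref{asp}.

\begin{definition}\label{def:twist}
Let $M\ge2$ bound $|v|$ and $|\dv v|$. A pair of functions $Q(x,u)$ and $\omega(x)$ is \emph{$M$-twisted} if $|\partial_uQ|\le M$, $1/M\le\omega\le M$, both $\partial_uQ$ and $\omega$ are $M$-Lipschitz, and
\begin{equation}\label{eq:twist}
\partial_uQ(\Psi_sx,u-s)\le\partial_uQ(x,u)-s/M
\end{equation}
whenever $s\ge0$ and $u,u-s\in\cU$. We write $a(x)$ for the smallest global minimizer of $Q(x,\cdot)$, and define
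\[
I_s(x)=\big[a(\Psi_{-s}x)-s,\ a(\Psi_sx)+s\big].
\]
\end{definition}

\begin{definition}
A parameter $\theta$ is \emph{$\eta$-stationary} if $(\nabla\cL(\theta))_i\ge-\eta$ whenever $\theta_i<1$, and $(\nabla\cL(\theta))_i\le\eta$ whenever $\theta_i>-1$. It is \emph{stationary} if this holds with $\eta=0$.
\end{definition}

The first lemma collects the facts that we need about the control problem.

\begin{lemma}\label{lem1}
There is $M\le C$ such that the following hold for all $\theta,\theta'$.
\begin{enumerate}
\item[(a)] The pair $(Q^\theta,d^\theta)$ is $M$-twisted.
\item[(b)] $\|d^\theta-d^{\theta'}\|_\infty+\|\partial_uQ^\theta-\partial_uQ^{\theta'}\|_\infty\le C\|\theta-\theta'\|$.
\item[(c)] $|J(\theta')-J(\theta)-\langle G(\theta),\theta'-\theta\rangle|\le C\|\theta'-\theta\|^2$.
\item[(d)] $J(\theta)-J^*\le C\int|\mu(x,\theta)-a(x)|\,dx$, where $a$ is defined from $Q^\theta$.
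\item[(e)] If the model has error $\epsilon_f\le1$, then Algorithm~\ref{alg} satisfies $\|\hat G^k-G(\theta^k)\|_\infty\le C\epsilon_f$.
\end{enumerate}
\end{lemma}

The intervals $I_s(x)$ contain the greedy input and are short on average.

\begin{lemma}\label{lem2}
Let $(Q,\omega)$ be $M$-twisted with $M$ as in Lemma~\ref{lem1}, and let $s>0$. Then $a(x')\in I_s(x)$ whenever $\dist(x,x')<s/M^2$. Moreover, $\int|I_s(x)|\,dx\le Cs$.
\end{lemma}

The key lemma says that gradient steps drive every policy into these intervals.

\begin{lemma}\label{lem3}
There is $C_0$ with the following property. Let $(Q,\omega)$ be as in Lemma~\ref{lem2}, and let $0<\alpha\le1/(2n\kappa+M^2)$. Suppose that, for $0\le k<T$,
\begin{equation}\label{eq:frozen}
\theta_i^{k+1}=\Pi\Big(\theta_i^k-\alpha\big[\omega(x_i)\partial_uQ(x_i,\theta_i^k)-\kappa(\Delta\theta^k)_i+\epsilon_i^k\big]\Big)
\end{equation}
with $|\epsilon_i^k|\le\eta$. If
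\[
\varepsilon\ge C_0\Big(\lambda^{1/4}+\frac h{\sqrt\lambda}+\eta\Big),\qquad T\ge\frac{C_0}{\alpha\varepsilon\sqrt\lambda},
\]
then $\mu(x,\theta^T)\in I_{3M\varepsilon}(x)$ for every $x$ and every initial parameter $\theta^0$.
\end{lemma}

Applying Lemma~\ref{lem3} to a constant sequence describes the optimization landscape.

\begin{theorem}\label{thm1}
Let $m=1$ and let Assumption~\ref{asp} hold. Every $\eta$-stationary point $\theta$ of $\cL$ satisfies
\begin{equation}\label{eq:main}
J(\theta)-J^*\le C\Big(\eta+\lambda^{1/4}+\frac h{\sqrt\lambda}\Big).
\end{equation}
In particular, if $h\le\lambda^{3/4}$, every stationary point is $C\lambda^{1/4}$-optimal. The same conclusions hold if $d^\theta$ in \eqref{eq:G} is replaced by any $L$-Lipschitz weight with values in $[1/L,L]$.
\end{theorem}

The bound applies to saddle points as well as local minima. The last statement covers actors that average over a fixed data distribution, as in \cite{hao}.

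\begin{theorem}\label{thm2}
Under the same hypotheses, there is $C_1$ such that the following holds. If $0<\alpha\le1/(C_1(1+\kappa))$ and $\|\hat G^k-G(\theta^k)\|_\infty\le K^{-1/2}$ for all $k<K$, then for every $\theta^0$ the iteration \eqref{eq:gd} satisfies
\[
J(\theta^K)-J^*\le C\Big(\lambda^{1/4}+\frac h{\sqrt\lambda}+\frac1{\alpha\lambda^{3/4}\sqrt K}\Big).
\]
\end{theorem}

For $\varepsilon\le1/2$, take $\lambda=\varepsilon^4$, $1/h=\lceil\varepsilon^{-3}\rceil$, and the largest allowed $\alpha$. The gap is then at most $C\varepsilon$ after $K=\lceil\varepsilon^{-12}\rceil$ iterations. By Lemma~\ref{lem1}(e), a polynomially small one-step model error suffices.

\begin{remark}
The identity in Assumption~\ref{asp} need not be exact. The proof of Lemma~\ref{lem1}(a) shows that it is enough for $\partial_uf-(\partial_xf)v$ and its $u$-derivative to be at most $1/C$. Both theorems therefore persist under small $C^2$ perturbations of $f$.
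\end{remark}

The restriction to one input cannot be removed.

\begin{theorem}\label{thm3}
There are a smooth function $\ell$ on $\T^2$ and constants $\delta_0,\lambda_0>0$ with the following property. Let $n=m=2$, $p=\rho=1$, and
\[
f(x,u)=x+u,\quad c(x,u)=(1-\gamma)\big(\tfrac12|u|^2+\ell(x+u)\big).
\]
Then Assumption~\ref{asp} holds with $v=I$. Nevertheless, for all $\lambda\le\lambda_0$ and $h\le\lambda^2$, the function $\cL$ has a local minimizer $\theta$ with $J(\theta)-J^*\ge\delta_0$.
\end{theorem}

\section{Implementation and Examples}\label{sec:impl}
We first give an implementation that applies to general plants, and then test the hypotheses on examples that can be worked out by hand.

\subsection{Sequential Implementation}
Consider a plant
\begin{equation}\label{eq:plant}
z(t+1)=f_0(z(t),\nu(t))+w_0(t)
\end{equation}
with state $z\in\T^n$, input $\nu\in[-1,1]^m$, stage cost $c_0(z,\nu)$, and discount factor $\gamma_0$. We assume only that $f_0$ and $c_0$ are $C^2$. The disturbances $w_0(t)$ are independent with a common known law, and they may be zero.

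Give the controller a phase $\phi\in\T^m$, and divide each sampling period into $m$ internal steps. Fix a small $\sigma>0$ and set $\gamma=\gamma_0^{1/m}$. At the extended state $x=(z,\phi,j)$, where $j\in\{1,\dots,m\}$, a scalar input $u\in[-1,1]$ changes the phase to $\phi'=\phi+ue_j/2$.
\begin{itemize}
\item If $j<m$, the next state is $(z,\phi',j+1)$ and the cost is $\sigma u^2/2$.
\item If $j=m$, the input $\nu=(\sin2\pi\phi'_l)_{l\le m}$ is applied to the plant. The next state is $(f_0(z,\nu)+w_0,\phi',1)$ and the cost is $\sigma u^2/2+\gamma^{1-m}c_0(z,\nu)$.
\end{itemize}
For training, add to every extended transition a noise $w$ whose density is a fixed smooth bump rescaled to radius $\sigma$, and take $\rho$ uniform. This defines a single-input problem \eqref{eq:dyn} and hence a function $\cL$. On the plant, no noise is added to the state. The controller uses $u=\mu(x+w,\theta)$, with a fresh dither $w$ at each internal step.

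\begin{theorem}\label{thm4}
There is a constant $A$, depending only on $n$, $m$, $\gamma_0$, and the $C^2$ bounds of $f_0$ and $c_0$, with the following property. For every $\varepsilon\le1/2$, one can choose $\sigma,\lambda,h,\alpha\ge\varepsilon^A$ and $K\le\varepsilon^{-A}$ so that:
\begin{enumerate}
\item[(a)] every stationary point of $\cL$ gives a controller whose expected cost on \eqref{eq:plant} is within $\varepsilon$ of optimal, from every initial state;
\item[(b)] the same is true of the output of Algorithm~\ref{alg}, for every $\theta^0$ and every model with error at most $\varepsilon^A$.
\end{enumerate}
If $w_0=0$, such a model can be built from a number of transitions polynomial in $1/\varepsilon$, sampled at prescribed state--input pairs.
\end{theorem}

Theorem~\ref{thm4} applies in particular to the plant of Theorem~\ref{thm3}.

\subsection{Examples}
\subsubsection{Inverted Pendulum}
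The pendulum in \cite{hao}, with angle $\vartheta$ and velocity $\varpi$, has the form
\[
\varpi^+=\varpi+\Delta t\,(k_1\sin\vartheta+k_2u),\qquad\vartheta^+=\vartheta+\Delta t\,\varpi^+ .
\]
Take $\vartheta$ modulo $2\pi$, and take $\varpi$ modulo $2\pi/\Delta t$ instead of clipping it. The system is then $F(x)+bu$, where $F$ is a composition of two shears of the torus and hence a diffeomorphism. The cost $\vartheta^2+0.1\varpi^2+0.001u^2$, evaluated on the centered fundamental domain, is Lipschitz and has smooth $\partial_uc$. After rescaling, Assumption~\ref{asp} holds. Theorems~\ref{thm1} and~\ref{thm2} thus apply under any $C^2$ process noise, with no state extension.

\subsubsection{The Penalty Is Needed}
Let $n=m=1$, $p=\rho=1$, $f=x+u$, and
\[
c=(1-\gamma)\big(u^2/2-\cos8\pi(x+u)\big).
\]
Assumption~\ref{asp} holds. Suppose that $h\le1/12$ and $0\le\lambda\le h^2$. Choose $t_i\in[1/2,3/4)$ with $x_i+t_i\in\Z/4$, and minimize $\cL$ over the box $|\theta_i-t_i|\le1/16$. On the faces $\theta_i=t_i\pm1/16$ we have $\pm G_i\ge4\pi-1$, while $|\kappa(\Delta\theta)_i|\le4$. The minimizer is therefore interior, so it is a local minimizer of $\cL$. Its cost is at least $49/512-1$, whereas $J^*\le4/512-1$. Hence \eqref{eq:main} needs a term that is of order one when $h\ge\sqrt\lambda$.

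\subsubsection{A Constant Input Matrix Is Not Enough}
Let $n=m=1$ and $f(x,u)=u$ modulo $1$, so that the drift is not invertible. Let $p(w)=1+\cos8\pi w$ and $c=u^2/2-(2/\gamma)\cos8\pi x$. For a constant policy, $Q^\theta(x,u)$ equals $u^2/2-\cos8\pi u$ plus a function of $x$. This function has a local minimizer $\bar u\in(7/16,9/16)$. By \eqref{eq:pd} below, $\theta\equiv\bar u$ is a local minimizer of $\cL$ for all $\lambda$ and $h$. Its cost exceeds that of $\theta\equiv0$ by at least $49/512$.

\section{Concluding Remarks}\label{sec:conc}
For the systems of Assumption~\ref{asp}, local minima of the action-value function do not obstruct a slightly penalized actor that decides one input, but they can obstruct an actor that decides two. Deciding inputs sequentially extends the positive result to all smooth plants on a torus.

The results concern tabulated policies, whose size is exponential in the state dimension, as is the worst-case cost of dynamic programming \cite{chow}. Grid-based dynamic programming also attains accuracy $\varepsilon$ at polynomial cost in fixed dimension. What is shown here is that local gradient steps do so. We have not optimized the exponents, and we make no claim about neural network policies.

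\section{Appendix}
\subsection{Proof of Lemma~\ref{lem1}}
\subsubsection{Bounds and Twist}
We have $|V^\theta|\le L^2$ and $|Q^\theta|\le L^2$. Differentiating \eqref{eq:V} under the integral bounds the first two derivatives of $V^\theta$ by $C$. Since $\int d^\theta=1/(1-\gamma)$, equation \eqref{eq:d} shows that $1/L\le d^\theta\le C$ and that $d^\theta$ is $C$-Lipschitz.

The operator $\cD=\partial_u-v\cdot\nabla_x$ commutes with $\partial_u$, and $\cD f=0$. Hence
\[
\cD\partial_uQ^\theta=\cD\partial_uc+\gamma\,\partial_u\big(\nabla V^\theta(f)\cdot\cD f\big)\ge1/L .
\]
The derivative of $s\mapsto\partial_uQ^\theta(\Psi_sx,u-s)$ is $-\cD\partial_uQ^\theta$. This proves (a), and we may take $M\ge L$.

\subsubsection{Perturbation of the Closed Loop}
For $j=1,2$, let $f_j:\cX\to\cX$ and $c_j:\cX\to[-L,L]$ be measurable closed-loop maps and costs. Let $V_j,d_j$ solve the corresponding equations \eqref{eq:Q}--\eqref{eq:d}. They obey the bounds above. Put
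\[
\delta=\int\big(\dist(f_1,f_2)+|c_1-c_2|\big).
\]
The function $\epsilon=c_1-c_2+\gamma(V_1\circ f_1-V_1\circ f_2)$ satisfies $\int|\epsilon|\le C\delta$, and
\[
(V_1-V_2)(y)=\int p(x-y)\big[\epsilon+\gamma(V_1-V_2)\circ f_2\big](x)\,dx .
\]
Thus $\|V_1-V_2\|_\infty\le C\delta$, and differentiating gives $\|\nabla V_1-\nabla V_2\|_\infty\le C\delta$. Similarly,
\[
d_1-d_2=\epsilon'+\gamma\int p(\cdot-f_2(y))\,(d_1-d_2)(y)\,dy,
\]
where $\epsilon'=\gamma\int[p(\cdot-f_1(y))-p(\cdot-f_2(y))]d_1(y)\,dy$ satisfies $\|\epsilon'\|_\infty\le C\delta$. This bounds $d_1-d_2$ by $C\delta$, first in $L^1$ and then uniformly. Comparing two policies gives (b). Comparing $f$ with $\hat f$ under one policy gives (e).

\subsubsection{Performance Difference}
We use the telescoping argument of \cite{kakade}. Under any causal controller, the conditional expectation of $Q^\theta(x(t+1),\mu(x(t+1),\theta))$ is $V^\theta(f(x(t),u(t)))$. The cost of that controller minus $J(\theta)$ therefore equals
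\[
\E\sum_{t\ge0}\gamma^t\big[Q^\theta(x(t),u(t))-Q^\theta(x(t),\mu(x(t),\theta))\big].
\]
Each bracket is at least $-M|\mu(x(t),\theta)-a(x(t))|$, and $x(t)$ has density at most $L$. This proves (d). For the controller $\mu(\cdot,\theta')$, the identity reads
\begin{equation}\label{eq:pd}
J(\theta')-J(\theta)=\sum_i\int_{\cX_i}\!d^{\theta'}\big[Q^\theta(x,\theta_i')-Q^\theta(x,\theta_i)\big]dx .
\end{equation}
Taylor's formula in $u$, together with (b), gives (c). $\hfill\blacksquare$

\subsection{Proof of Lemma~\ref{lem2}}
Definition~\ref{def:twist} is invariant under the reflection that replaces $Q(x,u)$ by $Q(x,-u)$ and $\Psi_s$ by $\Psi_{-s}$. The one-sided bounds in this proof and the next hold for any choice of minimizers. It is therefore enough to prove one side of each inclusion.

Let $u_1=a(\Psi_sx)+s$ and $u_2=a(x')$, and suppose that $u_1<u_2$. Then $[u_1,u_2]$ and $[u_1-s,u_2-s]$ lie in $\cU$. By minimality of $u_1-s$, by \eqref{eq:twist}, and since $M\dist(x,x')<s/M$,
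\[
0\le\int_{u_1}^{u_2}\partial_uQ(\Psi_sx,u-s)\,du<\int_{u_1}^{u_2}\partial_uQ(x',u)\,du .
\]
This contradicts the minimality of $u_2$. Hence $a(x')\in I_s(x)$.

The length of $I_s$ is $a\circ\Psi_s-a\circ\Psi_{-s}+2s$. For $s\le1/M$, the Jacobian determinants of $\Psi_{\pm s}$ differ from $1$ by at most $e^{Ms}-1\le2Ms$. Since $|a|\le1$, a change of variables gives $|\int a\circ\Psi_{\pm s}-\int a|\le Cs$. For $s>1/M$, use $|I_s|\le2+2s\le Cs$. $\hfill\blacksquare$

\subsection{Proof of Lemma~\ref{lem3}}
Put $\delta=3M\varepsilon$. Fix $x$, and write $a=a(x)$ and $q=Q(x,\cdot)$. Since $x$ is arbitrary and reflection gives the other side, it suffices to prove
\begin{equation}\label{eq:goal}
\mu(\Psi_\delta x,\theta^T)\ge a-\delta .
\end{equation}
We may assume $a-\delta>-1$. Then $\delta<2$, $\varepsilon<1$, and $q'(a)\le0$. The constants $C$ in this proof do not depend on $C_0$, which is chosen last.

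\subsubsection{A One-Dimensional Profile}
Solve
\[
\varphi''=q'(\varphi)-\varepsilon,\qquad\varphi(0)=a,\quad\varphi'(0)=0 .
\]
Since $\varphi''(0)<0$, the solution starts to decrease. Because $a$ is a \emph{global} minimizer of $q$,
\[
\tfrac12(\varphi')^2=q(\varphi)-q(a)+\varepsilon(a-\varphi)\ge\varepsilon(a-\varphi).
\]
So $\varphi$ keeps decreasing and reaches $-1$ at a time
\[
S\le\int_0^2(2\varepsilon y)^{-1/2}\,dy=2/\sqrt\varepsilon .
\]
The same identity gives $|\varphi'|\le2M$. Extend $\varphi$ by $a$ on $(-\infty,0]$ and by $-1$ on $[S,\infty)$. On $(-\infty,S)$, the derivative $\varphi'$ is Lipschitz, and $\varphi''\ge q'(\varphi)-\varepsilon$ away from $0$.

\subsubsection{A Radial Profile on the Lattice}
Let $R=8nM/\varepsilon$ and $\Phi(\xi)=\varphi(|\xi|-R)$ for $\xi\in\R^n$. We claim that if $0<\zeta\le\varepsilon/(6nM^2)$ and $\Phi(\xi)>-1+\varepsilon$, then
\begin{equation}\label{eq:lap}
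\sum_{l=1}^n\frac{\Phi(\xi+\zeta e_l)+\Phi(\xi-\zeta e_l)-2\Phi(\xi)}{\zeta^2}\ge q'(\Phi(\xi))-2\varepsilon .
\end{equation}
If $|\xi|\le R-\zeta$, the left side is zero and the claim follows from $q'(a)\le0$. Otherwise, the $l$th term is a weighted average of $\partial_l^2\Phi(\xi')$ over the segment from $\xi-\zeta e_l$ to $\xi+\zeta e_l$. On this segment, $\Phi>-1$ and $|\xi'|\ge R/2$. Almost everywhere on it,
\[
\partial_l^2\Phi(\xi')=\varphi''\,\frac{(\xi'_l)^2}{|\xi'|^2}+\frac{\varphi'}{|\xi'|}\Big(1-\frac{(\xi'_l)^2}{|\xi'|^2}\Big).
\]
Let $b=q'(\Phi(\xi))-\varepsilon$, so that $|b|\le M^2$. Along the segment we have $\varphi''\ge b-2M^2\zeta$. The ratio $(\xi'_l)^2/|\xi'|^2$ differs from $\xi_l^2/|\xi|^2$ by at most $4\zeta/R\le\zeta$. Therefore
\[
\partial_l^2\Phi(\xi')\ge b\,\xi_l^2/|\xi|^2-3M^2\zeta-4M/R .
\]
Summing over $l$ proves \eqref{eq:lap}.

\subsubsection{A Family of Strict Subsolutions}
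For $s\in[\delta,2]$, let $y_s=\Psi_sx$ and $\omega_s=\omega(y_s)$, and define
\[
\psi_i^s=\max\Big\{-1,\ \varphi\big(\sqrt{\omega_s/\lambda}\,\dist(x_i,y_s)-R\big)-s\Big\}.
\]
Then $\psi_i^s\in\cU$ and $\psi^2\equiv-1$. The Lipschitz bounds on $\varphi$, $\omega$, and $s\mapsto y_s$ give
\begin{equation}\label{eq:lip}
\|\psi^s-\psi^{s'}\|_\infty\le C|s-s'|/\sqrt\lambda .
\end{equation}
Call $i$ \emph{active} for $s$ if $\psi_i^s>-1$. For an active $i$ and large $C_0$,
\begin{equation}\label{eq:near}
\dist(x_i,y_s)\le(R+S)\sqrt{M\lambda}\le\frac{C\varepsilon}{C_0^2}\le\frac{\varepsilon}{4M^3}.
\end{equation}
In particular, $x_i$ and its neighbors lie in a Euclidean ball around $y_s$. For large $C_0$, the step $\zeta=h\sqrt{\omega_s/\lambda}$ is admissible in \eqref{eq:lap}, and $\kappa\zeta^2=\omega_s$. Also $\psi^s_i+s>-1+\varepsilon$, and taking the maximum with $-1$ can only raise the values at the neighbors of $i$. By \eqref{eq:lap}, \eqref{eq:twist}, and $s/M\ge3\varepsilon$,
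\begin{align*}
\kappa(\Delta\psi^s)_i&\ge\omega_s\big(q'(\psi_i^s+s)-2\varepsilon\big)\\
&\ge\omega_s\,\partial_uQ(y_s,\psi_i^s)+\varepsilon/M .
\end{align*}
The product $\omega\,\partial_uQ$ is $2M^2$-Lipschitz in the state. Using \eqref{eq:near}, we obtain for every active $i$
\begin{equation}\label{eq:sub}
\kappa(\Delta\psi^s)_i-\omega(x_i)\,\partial_uQ(x_i,\psi_i^s)\ge\frac{\varepsilon}{2M}.
\end{equation}

\subsubsection{Sliding}
Define
\[
\cT(\theta)_i=\theta_i-\alpha\big[\omega(x_i)\partial_uQ(x_i,\theta_i)-\kappa(\Delta\theta)_i\big].
\]
Since $\alpha(2n\kappa+M^2)\le1$, the map $\cT$ is nondecreasing in every coordinate and $2$-Lipschitz in the sup norm. Let $s_k=\max\{\delta,2-k\tau\}$ with $\tau=\alpha\varepsilon\sqrt\lambda/C$. By \eqref{eq:lip}, this $C$ can be chosen so that
\[
\|\psi^{s_{k+1}}-\psi^{s_k}\|_\infty\le\alpha\varepsilon/(8M).
\]
For large $C_0$, we also have $\eta\le\varepsilon/(4M)$ and $s_T=\delta$.

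We show by induction that $\theta^k\ge\psi^{s_k}$. This is clear for $k=0$. If it holds for $k$ and $i$ is active for $s_{k+1}$, then \eqref{eq:sub} gives
\begin{align*}
\cT(\theta^k)_i-\alpha\epsilon_i^k&\ge\cT(\psi^{s_k})_i-\alpha\eta\\
&\ge\cT(\psi^{s_{k+1}})_i-\frac{\alpha\varepsilon}{2M}\ \ge\ \psi_i^{s_{k+1}} .
\end{align*}
Applying $\Pi$ preserves this inequality. If $i$ is not active, then $\theta_i^{k+1}\ge-1=\psi_i^{s_{k+1}}$. Hence $\theta^T\ge\psi^\delta$.

Finally, the cube $\cX_i$ that contains $y_\delta$ satisfies $\sqrt{\omega_\delta/\lambda}\,\dist(x_i,y_\delta)\le\sqrt n\,\zeta\le R$. Thus $\psi_i^\delta=a-\delta$, which proves \eqref{eq:goal}. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm1}}
Let $Q=Q^\theta$, and let $\omega$ be $d^\theta$ or the alternative weight. The pair is $M$-twisted. Replacing the average in \eqref{eq:G} by the value at $x_i$ changes it by at most $Ch$. By $\eta$-stationarity, the constant sequence $\theta^k=\theta$ satisfies \eqref{eq:frozen} with errors at most $\eta+Ch$, for any admissible $\alpha$ and any $T$.

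Lemma~\ref{lem3} gives $\mu(x,\theta)\in I_s(x)$ for all $x$, with $s\le C(\eta+\lambda^{1/4}+h/\sqrt\lambda)$. By Lemma~\ref{lem2}, $a(x)$ lies in the same interval, so $\int|\mu(\cdot,\theta)-a|\le Cs$. Lemma~\ref{lem1}(d) completes the proof. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm2}}
Set
\[
T=\Big\lceil\frac1{\alpha\lambda^{3/4}}\Big\rceil,\qquad B=\lambda^{1/4}+\frac h{\sqrt\lambda}+\frac T{\sqrt K}.
\]
We must show that $J(\theta^K)-J^*\le CB$. We may assume $B<1$ and $C_1\ge2$, so that $K\ge T^2\ge2T$. Write $s^k=\theta^{k+1}-\theta^k$ and $D^k=\hat G^k+\nabla\cR(\theta^k)$. The projection in \eqref{eq:gd} gives, for every feasible $\theta$,
\begin{equation}\label{eq:proj}
\langle D^k,\theta^{k+1}-\theta\rangle\le\alpha^{-1}\langle s^k,\theta-\theta^{k+1}\rangle .
\end{equation}

\subsubsection{A Window in Which the Critic Barely Changes}
We combine Lemma~\ref{lem1}(c), the bound $\cR(s^k)\le2n\kappa\|s^k\|^2$, inequality \eqref{eq:proj} with $\theta=\theta^k$, and Young's inequality for the gradient error. For large $C_1$, this yields
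\begin{equation}\label{eq:descent}
\cL(\theta^{k+1})\le\cL(\theta^k)-\frac{\|s^k\|^2}{2\alpha}+\frac{C\alpha}K .
\end{equation}
Since $|\cL|\le C(1+\kappa)$, we get $\sum_{k<K}\|s^k\|^2\le C$, and hence $\sum_{k<K}\|s^k\|\le C\sqrt K$. Averaging over $T\le k<K$ produces an index $k$ with
\begin{equation}\label{eq:window}
\sum_{j=k-T}^{k-1}\|s^j\|+T\|s^k\|\le\frac{CT}{\sqrt K}\le CB .
\end{equation}

Freeze $(Q,\omega)=(Q^{\theta^k},d^{\theta^k})$. By Lemma~\ref{lem1}(b) and \eqref{eq:window}, the iterates $\theta^{k-T},\dots,\theta^k$ satisfy \eqref{eq:frozen} with $\eta\le CB$. For large $C_1$, the step size is admissible in Lemma~\ref{lem3}. Since $\varepsilon\ge C_0\lambda^{1/4}$ there, the window length $T$ is sufficient. As in the proof of Theorem~\ref{thm1},
\begin{equation}\label{eq:good}
\int|\mu(\cdot,\theta^k)-a|\le CB,\qquad J(\theta^k)-J^*\le CB .
\end{equation}

\subsubsection{Passing to the Last Iterate}
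Let $\tilde a(x)$ be the average of $a$ over the cube of side $\lambda^{1/4}$ centered at $x$, and put $\tilde\theta_i=\tilde a(x_i)$. Lemma~\ref{lem2} gives $\int|\tilde a-a|\le C\lambda^{1/4}$, and $\tilde a$ is $C\lambda^{-1/4}$-Lipschitz. Together with \eqref{eq:good}, this gives
\[
\cR(\tilde\theta)\le C\sqrt\lambda,\qquad h^n\sum_i|\theta_i^k-\tilde\theta_i|\le CB .
\]
We have $\|D^k\|\le C/\alpha$ and $1/\alpha\le T$. By \eqref{eq:proj} and \eqref{eq:window},
\[
\langle D^k,\theta^k-\tilde\theta\rangle\le C\|s^k\|/\alpha\le CB .
\]
Since $\cR$ is convex and $\|\hat G^k\|_\infty\le C$,
\[
\cR(\theta^k)\le\cR(\tilde\theta)+\langle D^k-\hat G^k,\theta^k-\tilde\theta\rangle\le CB .
\]
Finally, \eqref{eq:descent} and $\alpha\le\kappa^{-1/2}\le B$ give
\[
J(\theta^K)\le\cL(\theta^K)\le\cL(\theta^k)+C\alpha\le J^*+CB .
\]
This proves the theorem. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm3}}
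In this proof, all constants are positive and independent of $\lambda$ and $h$. Functions on tori are regarded as periodic functions. Assumption~\ref{asp} holds because $\partial_{uu}c-\partial_{ux}c=(1-\gamma)I$. The state is uniformly distributed at all times. Hence, with $Q(x,u)=|u|^2/2+\ell(x+u)$,
\[
J(\theta)=\int Q(x,\mu(x,\theta))\,dx,\qquad J^*=\int\min_{u\in\cU}Q(x,u)\,dx .
\]

\subsubsection{A One-Dimensional Problem}
Let
\[
U(y)=\frac{\cos2\pi y}{4\pi},\qquad W(x)=\min_{y\in\R}\Big[\frac{(y-x)^2}2+U(y)\Big].
\]
The even function $y^2/2+U(y)$ has negative second derivative at $0$. Let $r$ be its smallest positive global minimizer. Then $r\le1/2$, because $|U'|\le1/2$. Put $U^\flat(y)=W(0)-y^2/2$. On $|y|\le r/2$ we have $U-U^\flat\ge c_1$. Testing $y=\pm r$ gives $W(x)\le W(0)+x^2/2-r|x|$. Therefore, for $|y|\le r/2$ and $x\in\R$,
\begin{equation}\label{eq:hull}
\tfrac12(y-x)^2+U^\flat(y)\ge W(x)+\tfrac r2|x| .
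\end{equation}

Let $\bar u$ minimize
\[
\int_0^1\Big[\frac{u^2}2+U(x+u)+\frac\lambda2(u')^2\Big]dx
\]
over $H^1(\T)$. It is smooth, and $\bar z=x+\bar u$ satisfies $\lambda\bar z''=\bar u+U'(\bar z)$. The maximum principle gives $|\bar u|\le1/2$. Differentiating the equation gives
\begin{equation}\label{eq:jacobi}
-\lambda(\bar z')''+(1+U''(\bar z))\,\bar z'=1 .
\end{equation}
Multiply by $\psi=\max\{-\bar z',0\}$ and integrate:
\[
\int_0^1\big[\lambda(\psi')^2+(1+U''(\bar z))\psi^2\big]=-\int_0^1\psi .
\]
The left side is a second variation at a minimizer, so it is nonnegative and $\psi=0$. A zero of $\bar z'$ would then be a minimum of $\bar z'$, contradicting \eqref{eq:jacobi}. Thus $\bar z'>0$.

Define the periodic function $P=\bar z'\circ\bar z^{-1}$. It satisfies
\begin{equation}\label{eq:P}
(\lambda P^2/2)'(y)=y-\bar z^{-1}(y)+U'(y).
\end{equation}
The right side is at most $1$ in absolute value, and $P=1$ somewhere. Hence $\lambda P^2\le3$. By \eqref{eq:P}, the function
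\begin{equation}\label{eq:e}
y\longmapsto\tfrac12(y-x)^2+U(y)-\tfrac\lambda2P(y)^2
\end{equation}
has derivative $\bar z^{-1}(y)-x$, so it is minimized at $y=\bar z(x)$. Call its minimum $W_\lambda(x)$. Clearly $W_\lambda\le W$.

If $y=\bar z(x)$ and $|y|\le r/2$, then $W_\lambda\le W$ and \eqref{eq:hull} give
\[
\lambda P(y)^2/2\ge U(y)-U^\flat(y)\ge c_1 .
\]
Consequently,
\begin{equation}\label{eq:thin}
\big|\{x\in[0,1]:\dist(\bar z(x),\Z)\le r/2\}\big|\le C\sqrt\lambda .
\end{equation}

\subsubsection{Hiding a Well}
For $j=1,\dots,4$, let $D_j$ be the union of the open discs of radius $jr/8$ centered at the points of $\Z^2$. Fix smooth periodic functions $\chi,\chi_1$ with values in $[0,1]$, as follows. The function $\chi$ is supported in $D_1$, with $\chi(0)=1$. The function $\chi_1$ is supported in $D_3$, with $\chi_1=1$ on $D_2$.

Let $S(y)=\lambda\int_0^yP$ and $\Sigma_0(y)=(S(y_1),S(y_2))$. Define $\Sigma=\Sigma_0$ outside $D_3$, and
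\[
\Sigma=(1-\chi_1)\Sigma_0+\chi_1\Sigma_0(k)
\]
on the disc of $D_3$ around $k\in\Z^2$. Then $\Sigma(y+k)=\Sigma(y)+S(1)k$, and $\nabla\Sigma=0$ on $D_2$. Since $|S'|\le\sqrt{3\lambda}$, we have $|\nabla\Sigma|^2/(2\lambda)\le C_2$ everywhere.

Put $\ell_0(y)=U(y_1)+U(y_2)$. On the disc of $D_4$ around $0$, put $\ell^\flat(y)=U^\flat(y_1)+U^\flat(y_2)$, and extend it periodically to $D_4$. Since $\ell^\flat\le\ell_0$, cutoff functions give a smooth periodic $\ell_1$, independent of $\lambda$, such that
\begin{gather*}
\ell_1=\ell^\flat\text{ on }D_1,\qquad\ell_1\ge\ell^\flat\text{ on }D_2,\\
\ell_1\ge\ell_0+C_2\text{ on }D_3\setminus D_2,\\
\ell_1\ge\ell_0\text{ outside }D_2,\qquad\ell_1=\ell_0\text{ outside }D_4 .
\end{gather*}
For a constant $\varepsilon_0\in(0,1]$ chosen below, define
\[
\ell=\ell_1+\tfrac12|\nabla\chi|^2-\varepsilon_0\chi^2 .
\]
For all $x,y\in\R^2$, we have
\begin{multline}\label{eq:point}
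\tfrac12|y-x|^2+\ell_1(y)-\frac{|\nabla\Sigma(y)|^2}{2\lambda}\\
\ge W_\lambda(x_1)+W_\lambda(x_2)+\tfrac r2\dist(x,\Z^2)\,\chi(y).
\end{multline}
Outside $D_3$, this follows from \eqref{eq:e}. On $D_3\setminus D_2$, it follows from the choice of $C_2$ and $W_\lambda\le W$. On $D_2$, it follows from \eqref{eq:hull} and periodicity. In the same way,
\begin{equation}\label{eq:floor}
\tfrac12|y-x|^2+\ell_1(y)\ge W(x_1)+W(x_2).
\end{equation}

\subsubsection{An Energy Barrier}
For a Lipschitz map $u:\T^2\to\R^2$, put $z=x+u$ and $g_u=\chi\circ z$, and let
\[
E(u)=\int\Big[Q(x,u(x))+\frac\lambda2|\nabla u|^2\Big]dx .
\]
The functions $\nabla\Sigma$ and $\nabla\chi$ have disjoint supports. Young's inequality therefore gives, almost everywhere,
\[
\frac\lambda2|\nabla z|^2+\frac{|\nabla\Sigma(z)|^2}{2\lambda}+\frac{|\nabla\chi(z)|^2}2\ge\dv(\Sigma\circ z)+\sqrt\lambda\,|\nabla g_u| .
\]
By periodicity, $\int\dv(\Sigma\circ z)=2S(1)$ and $\int|\nabla z|^2=2+\int|\nabla u|^2$. Set $E_0=2\int_0^1W_\lambda+2S(1)-\lambda$. Combining these facts with \eqref{eq:point},
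\[
E(u)-E_0\ge\int\Big[\sqrt\lambda|\nabla g_u|+\frac r2\dist(x,\Z^2)g_u-\varepsilon_0g_u^2\Big].
\]
For $g\ge0$, the Sobolev--Poincar\'e inequality on $\T^2$ gives $\|g\|_2\le C\|\nabla g\|_1+\int g$. Splitting the torus at distance $1/4$ from the origin gives $\int g\le\frac12\|g\|_2+4\int\dist(x,\Z^2)g$. Hence
\begin{equation}\label{eq:barrier}
E(u)\ge E_0+c_2\sqrt\lambda\,\|g_u\|_2-\varepsilon_0\|g_u\|_2^2 .
\end{equation}

Let $u^\sharp(x)=(\bar u(x_1),\bar u(x_2))$. If $\ell$ were replaced by $\ell_0$, its energy would be exactly $E_0$, because $\bar z'=P(\bar z)$ and \eqref{eq:e} is minimized at $\bar z(x)$. By \eqref{eq:thin}, the set where $x+u^\sharp(x)\in D_4$ has area at most $C\lambda$. Thus
\[
E(u^\sharp)\le E_0+C_3\lambda,\qquad\|g_{u^\sharp}\|_2^2\le C_3\lambda .
\]
The constants $c_2$ and $C_3$ do not depend on $\varepsilon_0$. Choose $R\ge1$ with $R^2>C_3$ and $c_2R\ge C_3+2$, and set $\varepsilon_0=R^{-2}$. This fixes $\ell$. By \eqref{eq:barrier},
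\begin{equation}\label{eq:wall}
\|g_u\|_2=R\sqrt\lambda\quad\Longrightarrow\quad E(u)\ge E(u^\sharp)+\lambda .
\end{equation}

\subsubsection{The Local Minimizer}
Let $u_\theta$ be the bilinear interpolant of the values $\theta_i$ at the points $x_i$. Convexity and the Cauchy--Schwarz inequality give
\[
\frac\lambda2\int|\nabla u_\theta|^2\le\cR(\theta),\quad\int|u_\theta-\mu(\cdot,\theta)|\le Ch\sqrt{\frac{\cR(\theta)}\lambda}.
\]
Let $\theta_i^\sharp=u^\sharp(x_i)\in\cU$. The map $u^\sharp$ is $C\lambda^{-1/2}$-Lipschitz and $h\le\lambda^2$. So $u_{\theta^\sharp}$ and $\mu(\cdot,\theta^\sharp)$ are uniformly within $C\lambda^{3/2}$ of $u^\sharp$. Jensen's inequality gives $\cR(\theta^\sharp)\le\frac\lambda2\int|\nabla u^\sharp|^2$. Hence
\[
\cL(\theta^\sharp)\le E(u^\sharp)+C\lambda^{3/2}.
\]
For small $\lambda$, the parameter $\theta^\sharp$ belongs to the compact set of feasible $\theta$ with $\|g_{u_\theta}\|_2\le R\sqrt\lambda$.

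Let $\theta$ minimize $\cL$ on this set. Then $\cR(\theta)\le C$, and
\[
E(u_\theta)\le\cL(\theta)+C\lambda^{3/2}\le E(u^\sharp)+C\lambda^{3/2}.
\]
For small $\lambda$, \eqref{eq:wall} forces $\|g_{u_\theta}\|_2<R\sqrt\lambda$. The added constraint is inactive, so $\theta$ is a local minimizer of $\cL$.

It remains to bound its gap. Since $\ell(0)=2W(0)-\varepsilon_0$, there is a fixed neighborhood $N$ of $0$ on which
\[
Q(x,-x)\le W(x_1)+W(x_2)-\varepsilon_0/2 .
\]
By \eqref{eq:floor}, $Q(x,u_\theta)\ge W(x_1)+W(x_2)-\varepsilon_0g_{u_\theta}^2$. Therefore
\[
J(\theta)-J^*\ge\varepsilon_0|N|/2-\lambda-C\lambda^{3/2}.
\]
For small $\lambda$, this is at least $\delta_0=\varepsilon_0|N|/4$. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{thm4}}
In this proof, $C$ depends only on $n$, $m$, $\gamma_0$, and the $C^2$ bounds of $f_0$ and $c_0$.

\subsubsection{The Training Problem}
On the $j$th copy of $\T^{n+m}$, let $v=\frac12\,\partial/\partial\phi_j$. The extended dynamics, and the extended cost minus $\sigma u^2/2$, depend on $(\phi,u)$ only through $\phi+ue_j/2$. Thus $\cD f=0$ and $\cD\partial_uc=\sigma$, so Assumption~\ref{asp} holds. Convolution with the law of $w_0$ does not increase the $C^2$ bounds of the noise density. Theorems~\ref{thm1} and~\ref{thm2} therefore apply with $L\le C\sigma^{-(n+m+2)}$.

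\subsubsection{Transfer to the Plant}
For a bounded function $V$, let
\[
(\cB V)(x,u)=c(x,u)+\gamma\,\E V(x^+),
\]
where $x^+$ is the next extended state without the noise $w$. The optimal cost-to-go $J_0$ of this system satisfies $J_0=\min_u\cB J_0$.

Let $L_0\ge2$ be a Lipschitz constant of the extended dynamics, and choose $\beta\in(0,1]$ with $\gamma L_0^\beta<1$. Neither depends on $\sigma$. Applying the same inputs and disturbances from two states $x,x'$ in one copy gives
\begin{align*}
|J_0(x)-J_0(x')|&\le C\sum_{t\ge0}\gamma^t\min\{1,L_0^t\dist(x,x')\}\\
&\le C\dist(x,x')^\beta .
\end{align*}
So $(\cB J_0)(x,u)$ changes by at most $\delta_1=C\sigma^\beta$ when $x$ moves by at most $\sigma$.

Let $J^\theta$ and $J^{\rm opt}$ be the cost-to-go of $\mu(\cdot,\theta)$ and the optimal cost-to-go in the training problem. Put $\bar V^\theta(x)=\E J^\theta(x+w)$ and $\bar V^{\rm opt}(x)=\E J^{\rm opt}(x+w)$. The Bellman equations are
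\[
J^\theta(x)=(\cB\bar V^\theta)(x,\mu(x,\theta)),\qquad J^{\rm opt}=\min_u\cB\bar V^{\rm opt}.
\]
The second gives $\|\bar V^{\rm opt}-J_0\|_\infty\le\delta_1+\gamma\|\bar V^{\rm opt}-J_0\|_\infty$. Since $J^\theta\ge J^{\rm opt}$, $\rho\ge1/L$, and $w$ has density at most $L$, we also have
\[
0\le\bar V^\theta-\bar V^{\rm opt}\le L^2(J(\theta)-J^*).
\]
Hence
\[
\delta_2:=\|\bar V^\theta-J_0\|_\infty\le\frac{\delta_1}{1-\gamma}+L^2(J(\theta)-J^*).
\]
For every $x$, the dithered input $u=\mu(x+w,\theta)$ satisfies
\begin{align*}
\E(\cB J_0)(x,u)&\le\E(\cB J_0)(x+w,u)+\delta_1\\
&\le\bar V^\theta(x)+\delta_1+\delta_2\le J_0(x)+\delta_1+2\delta_2 .
\end{align*}
Summing along a trajectory, the extended cost of the dithered controller is at most $J_0+(\delta_1+2\delta_2)/(1-\gamma)$.

Start from $(z,\phi,1)$. The extended cost equals the plant cost plus a term in $[0,\sigma/(2(1-\gamma))]$. Every plant input can be produced within one sampling period, because $u/2$ ranges over the whole circle. So $J_0(z,\phi,1)$ exceeds the optimal plant cost by at most $C\sigma$. The optimality gap on the plant is therefore at most
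\[
C\sigma^\beta+CL^2(J(\theta)-J^*).
\]

\subsubsection{Choice of Parameters}
Choose $\sigma=(\varepsilon/C)^{1/\beta}$ so that the first term is at most $\varepsilon/2$. Then $L$ is polynomial in $1/\varepsilon$. Theorem~\ref{thm1}, Theorem~\ref{thm2}, and Lemma~\ref{lem1}(e) make the second term at most $\varepsilon/2$ with parameters polynomial in $L/\varepsilon$. This proves (a) and (b).

If $w_0=0$, sample $f_0$ on a grid of mesh $\tau$ in $\T^n\times[-1,1]^m$. Nearest samples approximate $f_0$ within $C\tau$, and difference quotients approximate $\partial_\nu f_0$ within $C\tau$. The rest of the extended dynamics is known. Taking $\tau=\varepsilon^A/C$ gives the required model from $O(\tau^{-(n+m)})$ transitions. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{silver} D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. In \emph{ICML}, 2014.
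\bibitem{ddpg} T. P. Lillicrap et al. Continuous control with deep reinforcement learning. In \emph{ICLR}, 2016.
\bibitem{hao} W. Hao, P. C. Heredia, and S. Mou. Optimal control of nonlinear systems with unknown dynamics. arXiv:2305.15188.
\bibitem{xiong} H. Xiong, T. Xu, L. Zhao, Y. Liang, and W. Zhang. Deterministic policy gradient: Convergence analysis. In \emph{UAI}, 2022.
\bibitem{jain} A. Jain, N. Kosaka, X. Li, K.-M. Kim, E. B{\i}y{\i}k, and J. J. Lim. Mitigating suboptimality of deterministic policy gradients in complex Q-functions. arXiv:2410.11833.
\bibitem{chen} C. X. Chen and A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{han} Y. Han, M. Razaviyayn, and R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.
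\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{bhandari} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Oper. Res.}, 72, 2024.
\bibitem{zhou} M. Zhou and J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
\bibitem{kerimkulov} B. Kerimkulov, J.-M. Leahy, D. \v{S}i\v{s}ka, L. Szpruch, and Y. Zhang. A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. \emph{Found. Comput. Math.}, 2025.
\bibitem{zhu} Z. Zhu, R. Gao, and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.
\bibitem{siska} D. \v{S}i\v{s}ka and Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622.
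\bibitem{caps} S. Mysore, B. Mabsout, R. Mancuso, and K. Saenko. Regularizing action policies for smooth control with reinforcement learning. In \emph{ICRA}, 2021.
\bibitem{aronson} D. G. Aronson and H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. \emph{Adv. Math.}, 30, 1978.
\bibitem{clement} P. Cl\'ement and G. Sweers. Existence and multiplicity results for a semilinear elliptic eigenvalue problem. \emph{Ann. Scuola Norm. Sup. Pisa}, 14, 1987.
\bibitem{berestycki} H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.}, 22, 1991.
\bibitem{angenent} S. B. Angenent, J. Mallet-Paret, and L. A. Peletier. Stable transition layers in a semilinear boundary value problem. \emph{J. Differential Equations}, 67, 1987.
\bibitem{bangert} V. Bangert. Mather sets for twist maps and geodesics on tori. \emph{Dynamics Reported}, 1, 1988.
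\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem{lawlor} G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.}, 166, 1994.
\bibitem{modica} L. Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.}, 98, 1987.
\bibitem{bertsekas} D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. \emph{IEEE/CAA J. Autom. Sinica}, 8, 2021.
\bibitem{metz} L. Metz, J. Ibarz, N. Jaitly, and J. Davidson. Discrete sequential prediction of continuous actions for deep RL. arXiv:1705.05035.
\bibitem{fractal} T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. In \emph{NeurIPS}, 2023.
\bibitem{chow} C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5, 1989.
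\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\end{thebibliography}
\end{document}
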